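\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\cC}{\mathcal C}
\newcommand{\st}{\operatorname{start}}
\newcommand{\parhead}[1]{\paragraph{#1.}}

\title{Order-Optimal Deletion Codes with List Size $\log^{\eta}n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary code of length $n$ is $t$-list decodable from $k$ deletions if no string of length $n-k$ is a subsequence of more than $t$ codewords. For fixed $k$, sphere packing limits such a code to $O_k(t2^n/n^k)$ codewords. Lin recently showed that this order is attained when $\log n\le t\le n^k$. For shorter lists Lin's bound, like random coding, loses a factor of about $n^{k/t}$. We show that lists of size $\log n$ are not needed: for all fixed $k$ and $\eta>0$, the optimal size is $\Theta_{k,\eta}(t2^n/n^k)$ whenever $\log^\eta n\le t\le n^k$. We also prove that for every $t\le n^k$ above a constant depending on $k$, the sphere-packing bound is tight up to a factor of $(\log\log n)^{O_k(1)}$. In particular, a large constant list size is possible with redundancy $k\log n+O_k(\log\log\log n)$. Both results are existential.
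\end{abstract}

\section{Introduction}
A channel with $k$ deletions receives a string $x\in\{0,1\}^n$, removes $k$ of its bits, and delivers the rest in order, with no record of where the gaps were. A code $\cC\subseteq\{0,1\}^n$ is $t$-list decodable for this channel if every output is consistent with at most $t$ codewords. Its redundancy is $n-\log|\cC|$. We write $D_t(n,k)$ for the largest size of such a code and regard $k$ as fixed.

For unique decoding, Levenshtein \cite{Lev65} proved that $D_1(n,k)$ lies between $\Omega_k(2^n/n^{2k})$ and $O_k(2^n/n^k)$, and that the codes of Varshamov and Tenengolts \cite{VT65} attain the upper bound when $k=1$. For $k\ge2$, the lower bound was improved by a factor of $\log n$ in \cite{ABGHK}, and recently by a factor of $n/\log^{O_k(1)}n$ by En Gad \cite{EG26}.

For lists of size $t$, Levenshtein's packing argument gives $D_t(n,k)=O_k(t2^n/n^k)$. Guruswami and H{\aa}stad \cite{GH21} constructed codes of redundancy $3\log n+O(\log\log n)$ for $k=t=2$. The work closest to ours is that of Lin \cite{Lin26}, who used independent sets in sparse hypergraphs to prove that for all $t\le n^k$,
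\begin{equation}\label{eq:lin}
D_t(n,k)\ge\Omega_k\left(\frac{t2^n}{n^k}\cdot\Bigl(\frac{\log n}{n^k}\Bigr)^{1/t}\right).
\end{equation}
This exceeds the random coding bound by the factor $\log^{1/t}n$. Con, Gabrys, Singhvi and Yaakobi \cite{CGSY26} have since matched the random coding bound with explicit codes. The estimate \eqref{eq:lin} determines the order of $D_t(n,k)$ once $t=\Omega(\log n)$, but it degrades quickly below that point. The gap to the upper bound is about $2^{k\sqrt{\log n}}$ at $t=\sqrt{\log n}$, and it is a power of $n$ for constant $t$.

\parhead{Our results} We ask how much of the loss in \eqref{eq:lin} is necessary. Our first theorem shows that none of it is, as long as $t$ is at least some fixed positive power of $\log n$.

\begin{theorem}\label{thm:main}
For all fixed $k\ge1$ and $\eta>0$, and all $\log^\eta n\le t\le n^k$, we have $D_t(n,k)=\Theta_{k,\eta}(t2^n/n^k)$.
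\end{theorem}

Our second theorem reaches constant list sizes, where it replaces the polynomial loss in \eqref{eq:lin} by a power of $\log\log n$.

\begin{theorem}\label{thm:const}
For every $k\ge1$ there are constants $t_0$ and $C$ such that for all sufficiently large $n$ and all $t_0\le t\le n^k$,
\[
D_t(n,k)\ge\frac{t2^n}{n^k(\log\log n)^C}.
\]
\end{theorem}

\begin{corollary}
For fixed $k$ and large $n$, there are $k$-deletion codes with list size $O_k(1)$ and redundancy $k\log n+O_k(\log\log\log n)$, and with list size $(\log\log n)^{O_k(1)}$ and redundancy at most $k\log n$.
\end{corollary}

By comparison, \eqref{eq:lin} reaches redundancy $k\log n$ only when $t=\Omega(\log n/\log\log n)$. Our codes are not explicit, and $t_0$ is very large, so we obtain nothing new for unique decoding. We also leave open whether Theorem~\ref{thm:main} extends to constant $t$ when $k\ge2$.

Both proofs use power sums. These locate $k$ errors among $N$ coordinates with $O(N^k)$ syndromes, provided that the coordinates keep their names, which fails under deletions. The usual remedy is to cut the string at occurrences of patterns and to protect hashes of the blocks \cite{BGZ18,SB21}. We also cut and hash, but we cannot afford even $\log\log n$ extra bits to do so.

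We obtain the names by applying the random-shift clustering of Miller, Peng and Xu \cite{MPX13} to edit distance. This gives a constant fraction of $\{0,1\}^n$ in which every string $x$ has a \emph{reference string} $c$: a slightly noisy copy of $x$ that is determined by any length-$(n-k)$ subsequence of $x$. Positions in $c$ then serve as names, much as in a synchronization string \cite{HS17}, at a total cost of $O_k(1)$ bits.

There remain rare stretches where $x$ is too far from $c$, or too repetitive, to be aligned with it. An error there must be repaired from a hash. We add these hashes onto power sums that we already store, and we arrange that a hash changes only when the decoder can do without one of the power sums. The two theorems arrange this in different ways.

\section{Preliminaries}
Throughout, $k$ and $\eta$ are fixed, implied constants may depend on them, and $n$ is sufficiently large. Logarithms have base $2$. We set $\eps=10^{-3}$ and $b=2/\eps+3$, and we let $p$ be the least prime greater than $k$.

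\begin{fact}[{\cite{Lev65}; see also \cite{Lin26}}]\label{fact:upper}
For all $t\ge1$, we have $D_t(n,k)=O_k(t2^n/n^k)$.
\end{fact}

An \emph{edit} inserts or deletes one symbol, and $d(u,v)$ is the least number of edits turning $u$ into $v$. Substrings are contiguous and come with their positions. We write $\st(v)$ for the number of symbols preceding a substring $v$. The next definition selects a position near an approximate occurrence of a pattern.

\begin{definition}
Let $u,w$ be strings and $L=|u|$. Let $d_1(w,u)$ be the minimum of $d(v,u)$ over substrings $v$ of $w$. Let $d_2(w,u)$ be the minimum of $d(v,u)+d(v',u)$ over pairs of disjoint substrings $v,v'$ of $w$. We say that $u$ is \emph{pinned} in $w$ if $d_1(w,u)\le\eps L$ and $d_2(w,u)>4\eps L$. In that case, a \emph{match} is a substring $v$ with $d(v,u)\le3\eps L$, and the \emph{marker} of $u$ in $w$ is
\[
F(w,u)=\min_{v\text{ a match}}\Bigl(\st(v)+\frac2\eps\,d(v,u)\Bigr).
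\]
\end{definition}

One edit of $w$ changes each of $d_1$ and $d_2$ by at most $1$. The following maps describe the effect of one insertion on our power sums.

\begin{definition}
Let $\K$ be a finite field of characteristic $p$ with a fixed primitive element $\alpha$, and let $\Gamma(\beta)=(\beta,\beta^2,\dots,\beta^k)$. An \emph{increment} is a map $f:\K\to\K^k$ of the form
\[
f(\beta)=\sum_i\mu_i\,\Gamma(\alpha^{a_i}\beta+\omega_i),
\]
where $\omega_i\in\K$, $a_i\in\{0,\dots,2b\}$, and the coefficients $\mu_i\in\F_p$ sum to $1$.
\end{definition}

\begin{fact}[{Resultants \cite[Ch.~IX]{Lang} and B\'ezout's theorem}]\label{fact:bezout}
Consider $r$ forms of degrees $1,\dots,r$ in $r$ variables over a field. Their resultant is an integer polynomial in their coefficients, depending only on $r$, which vanishes exactly when the forms have a common nonzero root over the algebraic closure. If it does not vanish, then any $r$ polynomials with these leading forms have at most $r!$ common roots.
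\end{fact}

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:const}}
We start with three tools.

\begin{lemma}\label{lem:marker}
Let $u$ be pinned in $w$, with $L=|u|$ sufficiently large.
\begin{enumerate}
\item[(i)] Every match starts within $4L$ of $F(w,u)$ and lies entirely within $6L$ of it.
\item[(ii)] Suppose that one edit turns $w$ into $w'$, and that $u$ is pinned in $w'$. Then $|F(w',u)-F(w,u)|\le b-2$. If the edit is more than $8L$ to the left of $F(w,u)$, the marker changes by exactly $|w'|-|w|$. If it is more than $8L$ to the right, the marker does not change.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_0$ attain $d_1(w,u)$. Since $d_2(w,u)>4\eps L$, every match $v$ overlaps $v_0$. Matches have length at most $2L$, so $|\st(v)-\st(v_0)|<2L$. It follows that $\st(v_0)-2L<F(w,u)\le\st(v_0)+2L$, which gives (i).

If $v$ attains $F(w,u)$, then $(2/\eps)d(v,u)<4L$, so $d(v,u)<2\eps L$. Its image in $w'$ is therefore still a match, and $F(w',u)\le F(w,u)+1+2/\eps$. The reverse inequality is symmetric. An edit more than $8L$ from $F(w,u)$ is more than $7L$ from $F(w',u)$. By (i) it meets no match in either string, so the matches of $w$ and $w'$ correspond and all lie on the same side of the edit.
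\end{proof}

In the situation of (ii), if we cut both strings at their markers, then each side changes by at most $b$ edits: the original edit, and at most $b-1$ edits at the cut.

\begin{lemma}\label{lem:solve}
Let $f_1,\dots,f_r$ be increments over a sufficiently large field $\K$, with $r\le k$. The first $r$ coordinates of $f_1(\beta_1)+\dots+f_r(\beta_r)$ determine $(\beta_1,\dots,\beta_r)$ up to $r!$ possibilities.
\end{lemma}
\begin{proof}
Coordinate $e$ is a polynomial of degree at most $e$. Its part of degree $e$ is $\sum_sP_{s,e}(\alpha)\beta_s^e$, where each $P_{s,e}\in\F_p[X]$ has degree at most $2bk$ and satisfies $P_{s,e}(1)=1$. The resultant of the forms $\sum_sP_{s,e}(X)\beta_s^e$, for $1\le e\le r$, is a polynomial in $\F_p[X]$ of degree $O(1)$. At $X=1$ the forms are the first $r$ power sums, which have no common nonzero root by Newton's identities, as $p>r$. So this polynomial is nonzero. It does not vanish at $\alpha$, whose degree over $\F_p$ is $\log_p|\K|$. Now apply Fact~\ref{fact:bezout}.
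\end{proof}

The third tool combines the greedy coloring used for deletion codes in \cite{BGZ18} with the idea behind set reconciliation \cite{MTZ03}.

\begin{lemma}\label{lem:fp}
For every $g\ge2$, one can assign to each finite multiset of strings of length at most $g$ over $\{0,1,\#\}$ a \emph{fingerprint}, taking $g^{O(1)}$ values, with the following property. Suppose we know the fingerprint, all but at most $2k$ members of the multiset, and, for each missing member, a string within distance $2kb$ of it. Then there are $O(1)$ possibilities for the missing members.
\end{lemma}
\begin{proof}
For some prime $q=g^{O(1)}$ with $q>2k$, we can greedily assign colors $\chi(w)\in\F_q$ so that distinct strings within distance $4kb$ get distinct colors. The fingerprint is $(\sum_w\chi(w)^e)_{1\le e\le2k}$. Newton's identities give the multiset of missing colors. There are at most $(2k)!$ ways to assign these to the missing members, and a member is determined by its color and the nearby string.
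\end{proof}

We say that a vector $S\in\K^k$ \emph{carries} a fingerprint $H$ if we store $S+(0,\dots,0,H)$, where $H$ is viewed as an element of $\K$ through a fixed injection. Suppose that $S$ is a known vector plus $r\le k$ known increments at unknown arguments. By Lemma~\ref{lem:solve}, the stored vector determines the arguments and $H$ up to $O(1)$ possibilities, provided that
\begin{equation}\label{eq:carry}
H\text{ is already known,}\quad\text{or}\quad r<k.
\end{equation}

\parhead{Reference strings} Let $\Lambda=\lceil20\log n\rceil$, and let $W\ge2$ and $\lambda\ge20\log W$ be integers.

\begin{definition}
An \emph{alignment} of $x$ to a nonempty string $c$ is a factorization $x=\zeta_1\cdots\zeta_{|c|}$ into possibly empty strings. For an interval $I$ of positions of $c$, let $x_I$ be the concatenation of the $\zeta_i$ with $i\in I$. The \emph{cost} of $I$ is $\sum_{i\in I}d(\zeta_i,c_i)$, and $I$ is \emph{costly} if its cost exceeds $\eps|I|/4$. An \emph{$L$-repeat} in $x$ is a pair of disjoint substrings with lengths in $[L/2,2L]$ and distance at most $5\eps L$.

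For $x\in\{0,1\}^n$, the pair $(x,c)$ is \emph{typical} if $n/2\le|c|\le2n$ and some alignment satisfies the following.
\begin{enumerate}
\item[(T1)] No interval of length $\Lambda$ is costly, and $x$ has no $\Lambda$-repeat.
\item[(T2)] Any $W$ consecutive positions of $c$ contain fewer than $2\log n$ disjoint costly intervals of length $\lambda$. Any $W$ consecutive symbols of $x$ contain fewer than $2\log n$ disjoint $\lambda$-repeats.
\end{enumerate}
\end{definition}

The next lemma lets the decoder know $c$ at the price of a constant factor in the size of the code.

\begin{lemma}\label{lem:ref}
Suppose that every typical pair is assigned a \emph{sketch} from a set of size $Q$. Suppose also that for every $y\in\{0,1\}^{n-k}$, every $c$ and every sketch value, there are at most $\tau$ supersequences $x$ of $y$ such that $(x,c)$ is typical and has that sketch. Then for all $t\ge\tau$,
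\[
D_t(n,k)\ge\Omega\bigl(2^n\min\{1,\,t/(\tau Q)\}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\kappa=4^{-4/\eps}/6$ and $Z(x)=\sum_c\kappa^{d(x,c)}$, where the sum is over all finite binary strings. At most $2^{n+s+1}$ strings are at distance $s$ from $x$, so $1\le Z(x)<\infty$. Choose $x\in\{0,1\}^n$ uniformly, and then choose $c$ with probability $\kappa^{d(x,c)}/Z(x)$. We first show that $(x,c)$ is typical with probability $1-o(1)$.

We have $\Pr[d(x,c)\ge n/2]\le\sum_{s\ge n/2}2^{n+s+1}\kappa^s=o(1)$, which handles the length of $c$. For each pair with $c$ nonempty, fix an alignment of total cost $d(x,c)$; one is obtained from a longest common subsequence. Fix $x$ and disjoint intervals $I_1,\dots,I_r$ of length $L$. Suppose they are all costly, with costs $s_1,\dots,s_r$. Replacing each $c_{I_i}$ by $x_{I_i}$ gives a string $c'$ with $d(x,c')\le d(x,c)-\sum_is_i$. Working from left to right, we can recover $c$ from $c'$, the strings $c_{I_i}$, and the lengths $|x_{I_i}|\in[L-s_i,L+s_i]$. Hence the probability that all $r$ intervals are costly is at most
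\[
\Bigl(\sum_{s>\eps L/4}2^L(2s+1)\kappa^s\Bigr)^r\le\Bigl(2^L\sum_{s>\eps L/4}(3\kappa)^s\Bigr)^r\le2^{-rL}.
\]

Next, fix two disjoint intervals of $x$ with lengths in $[L/2,2L]$. Given the first substring, at most $\bigl(\sum_{i\le5\eps L}\binom{2L}{i}\bigr)^22^{5\eps L}\le2^{L/4}$ values of the second form a repeat with it. So they form a repeat with probability at most $2^{-L/4}$, and these events are independent for disjoint pairs. With $r=\lceil2\log n\rceil$, the remaining failure probability is at most
\[
2n\,2^{-\Lambda}+n^42^{-\Lambda/4}+2n(W2^{-\lambda})^r+n(W^42^{-\lambda/4})^r=o(1).
\]

Now give every finite string $c$ an independent exponential random variable $E_c$ of mean $1$. Say that $x$ \emph{chooses} $c$ if
\[
\kappa^{-2k}E_c\,\kappa^{-d(x,c)}<E_{c'}\,\kappa^{-d(x,c')}\qquad\text{for all }c'\ne c.
\]
The left side is exponential with rate $\kappa^{2k+d(x,c)}$. The infimum of the right sides is an independent exponential variable with rate $Z(x)-\kappa^{d(x,c)}$. So $x$ chooses $c$ with probability at least $\kappa^{2k}\kappa^{d(x,c)}/Z(x)$, and it chooses at most one string. By averaging, we may fix the $E_c$ so that the set $X$ of strings $x$ which choose some $c$ with $(x,c)$ typical has size at least $\kappa^{2k}2^{n-1}$.

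If $x$ chooses $c$ and $d(x,y)\le k$, the triangle inequality shows that $c$ is the unique minimizer of $E_{c'}\kappa^{-d(y,c')}$. Thus all supersequences of $y$ in $X$ choose the same $c$. Partition $X$ by the sketch of $(x,c)$. Each class is $\tau$-list decodable, so the union of the $\min\{\lfloor t/\tau\rfloor,Q\}$ largest classes is the required code.
\end{proof}

\parhead{Parsing} Both sketches have the following parameters: a constant $J\ge2$, an integer $m\ge1$, and fields $\K_0,\dots,\K_{J-1}$ of characteristic $p$. We write $q_i=|\K_i|-1$. All of $m,q_0,\dots,q_{J-1}$ are at most $\log^{O(1)}n$, and each $q_i$ tends to infinity with $n$. We take $\K_0$ large enough to hold fingerprints of strings of length at most $220\Lambda$. Set
\[
h=mq_0-2,\qquad g=600\Lambda mq_0,\qquad M=q_1\cdots q_{J-1},\qquad W=gM.
\]
After these are chosen, let $\lambda=\Theta(\log\log n)$ be a multiple of $2/\eps$ with $\lambda\ge20\log W$, and put $\ell=200\Lambda+100\lambda h\le g/6$. Finally, let $\K_J$ be the smallest field of characteristic $p$ with $q_J\ge2n/(M\ell)$. Since $\ell\ge50\lambda mq_0$,
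\begin{equation}\label{eq:size}
\prod_{i=0}^J|\K_i|^k=O\bigl((n/(m\lambda))^k\bigr).
\end{equation}

Fix a typical pair $(x,c)$ and let $N=\lfloor|c|/\ell\rfloor$. For $1\le j<N$, let $U_j$ consist of the $\Lambda$ symbols of $c$ that follow position $j\ell$. By (T1), $d_1(x,U_j)\le\eps\Lambda/4$ and $d_2(x,U_j)>5\eps\Lambda$. So $U_j$ is pinned in every string $z$ with $d(x,z)\le k$. We cut $z$ at the markers $F(z,U_j)$ into \emph{pieces} $z_0,\dots,z_{N-1}$, which depend only on $z$ and $c$.

By (T1), every interval $I$ of length at least $\Lambda$ satisfies $|I|/2\le|x_I|\le2|I|$. By Lemma~\ref{lem:marker}, $F(x,U_j)$ is within $4\Lambda$ of $|x_{[1,j\ell]}|$, and $F(z,U_j)=F(x,U_j)+O(1)$. Hence the markers are in order, and every piece has length between $90\Lambda$ and $5\ell$.

We next cut each piece into parts of length $O(\lambda)$, apart from its two ends, whenever it resembles $c$ closely enough.

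\begin{definition}
Fix $j$. For $0\le i\le h$, let $u_i$ consist of the $\lambda$ symbols of $c$ that follow position $j\ell+100\Lambda+100\lambda i$. Let $u_{-1}$ and $u_{h+1}$ be empty. Put $L_0=L_{h+1}=\Lambda$ and $L_i=\lambda$ for $1\le i\le h$. For $0\le i\le h+1$, let $\pi_i(w)$ be the least distance between a substring of $w$ and a word $u_{i-1}vu_i$ with $40L_i\le|v|\le210L_i$. Here the substring must be a prefix if $i=0$, and a suffix if $i=h+1$. The \emph{score} of $w$ as piece $j$ is the integer
\[
\sigma_j(w)=\max\Bigl\{0,\ \max_{0\le i\le h+1}\bigl(\pi_i(w)-\eps\lambda/2\bigr),\ \max_{0\le i\le h}\bigl(5\eps\lambda-d_2(w,u_i)\bigr)\Bigr\}.
\]
We call $w$ \emph{regular} if $\sigma_j(w)\le\eps\lambda/2$. Every $u_i$ with $0\le i\le h$ is then pinned in $w$, and we cut $w$ at the markers $F(w,u_i)$ into \emph{leaves} numbered $0,\dots,h+1$. Leaves $0$ and $h+1$ are the \emph{margins}, and the others are \emph{inner}.
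\end{definition}

One edit changes the score by at most $1$.

\begin{lemma}\label{lem:score}
\begin{enumerate}
\item[(i)] In a regular piece the markers are in order, and leaf $i$ has length in $[30L_i,220L_i]$.
\item[(ii)] Any $M$ consecutive pieces of $x$ include at most $5\log n$ pieces of positive score.
\item[(iii)] For every regular $w$ there is a set of at most four \emph{critical} leaves such that every regular $w'$ with $\sigma_j(w')<\sigma_j(w)$ differs from $w$ in a critical leaf.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A substring attaining $\pi_i(w)\le\eps\lambda$ splits into three parts whose distances from $u_{i-1}$, $v$ and $u_i$ sum to at most $\eps\lambda$. Each outer part is a match, unless its pattern is empty and it lies at an end of $w$. The bounds now follow from Lemma~\ref{lem:marker}(i). That lemma also shows that the substring lies within $6\lambda$ of leaf $i$, and so within leaves $i-1,i,i+1$.

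(ii) Let $j<N-1$. Suppose that $(j\ell,(j+1)\ell]$ contains no costly interval of length $\lambda$, and that $x_j$ contains no $\lambda$-repeat. The second condition gives $d_2(x_j,u_i)>5\eps\lambda$ for all $i$. By the first, the part of $x$ aligned to $u_i$ is within distance $\eps\lambda/4$ of $u_i$, and the gaps between consecutive such parts have lengths in $[49\lambda,198\lambda]$. The two gaps at the ends of $x_j$ have lengths in $[45\Lambda,204\Lambda]$. Thus $\pi_i(x_j)\le\eps\lambda/2$ for all $i$, and the score is $0$. Any $M$ consecutive pieces span at most $W$ positions of $x$ and of $c$, so (T2) leaves at most $4\log n+1$ exceptions.

(iii) We may assume that $\sigma_j(w)>0$. Fix a term attaining it. If the term is $5\eps\lambda-d_2(w,u_i)$, take two substrings attaining $d_2(w,u_i)$. They have length at most $2\lambda$, so they meet at most four leaves. If $w'$ agrees with $w$ on these leaves, then $d_2(w',u_i)\le d_2(w,u_i)$. If the term is $\pi_i(w)-\eps\lambda/2$, take those of the leaves $i-1,i,i+1$ that exist. If $w'$ agrees with $w$ on them, then a substring attaining $\pi_i(w')$ is also available in $w$, so $\pi_i(w)\le\pi_i(w')$. In both cases agreement implies $\sigma_j(w')\ge\sigma_j(w)$.
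\end{proof}

Let $y$ be a subsequence of $x$ of length $n-k$. Fix strings $y=z^0,z^1,\dots,z^k=x$, each obtained from the previous one by an insertion. We call the passage from $z^{s-1}$ to $z^s$ \emph{step $s$}. Piece $j$ is \emph{safe} if $\sigma_j(x_j)\le\eps\lambda/2-kb$.

\begin{lemma}\label{lem:steps}
For every $s$ there is an index $0\le j_s\le N-2$ such that step $s$ changes no pieces other than $j_s$ and $j_s+1$, and changes each of these by at most $b$ edits. Safe pieces are regular throughout. Moreover, each step is of one of the following two kinds.
\begin{enumerate}
\item[(a)] It changes just one piece, by one insertion. If that piece is safe, the change is confined to two adjacent leaves, each of which changes by at most $b$ edits.
\item[(b)] Within safe pieces it changes only margins, at most two in all, each by at most $b$ edits.
\end{enumerate}
\end{lemma}
\begin{proof}
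The insertion is within $8\Lambda$ of at most one marker $F(z^{s-1},U_j)$. If there is no such marker, Lemma~\ref{lem:marker} shows that one piece receives the symbol and no other piece changes. If there is one, only the two pieces that meet there change, each by at most $b$ edits within $9\Lambda$ of their common end. So every version of piece $j$, including those between these edits, is within distance $kb$ of $x_j$. For a safe piece, all these versions are regular.

Now apply Lemma~\ref{lem:marker} inside a safe piece. In the first case, the insertion is within $8\lambda$ of at most one of its markers, which gives (a). In the second case, the edits are more than $8\lambda$ from all of its markers, since margins have length at least $30\Lambda$. This gives (b).
\end{proof}

We say that step $s$ \emph{touches} pieces $j_s$ and $j_s+1$, even if one of them does not change. The score of a piece varies by at most $kb$ over all the steps.

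\parhead{Checksums} We arrange the pieces in a tree. The nodes of level $1$ are the pieces, and a node of level $i+1$ consists of $q_i$ consecutive nodes of level $i$ (the last node of a level may have fewer). Thus piece $j$ lies in the level-$i$ node numbered $\lfloor j/(q_1\cdots q_{i-1})\rfloor$. The nodes of level $J$ are called \emph{windows}; there are at most $q_J$ of them. The \emph{content} of a node is the list of its pieces, separated by $\#$. A node is touched if one of its pieces is.

Let $\alpha_i$ be a primitive element of $\K_i$. For $1\le i\le J$, define
\[
\nu_i(j)=\alpha_i^{\lfloor j/(q_1\cdots q_{i-1})\rfloor},\qquad S_i(z)=\sum_j|z_j|\,\Gamma(\nu_i(j))\in\K_i^k.
\]
The \emph{name} $\nu_i(j)$ identifies a level-$i$ node among the children of its parent, and $\nu_J(j)$ identifies a window. Since $\nu_i(j+1)\in\{\nu_i(j),\alpha_i\nu_i(j)\}$, step $s$ changes $S_i$ by
\begin{equation}\label{eq:inc}
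\mu\,\Gamma(\beta)+(1-\mu)\,\Gamma(\alpha_i\beta),\qquad\beta=\nu_i(j_s),
\end{equation}
for some $\mu\in\F_p$. This is one of $p$ increments. Writing $z_{j,i}$ for leaf $i$ of piece $j$, we also define
\[
S_0(z)=\sum_{j:\ z_j\text{ regular}}\ \sum_{i=0}^{h+1}|z_{j,i}|\,\Gamma\bigl(\alpha_0^{\lfloor i/m\rfloor}\bigr).
\]
Both sketches include $S_0(x)$, carrying the fingerprint of the margins of all regular pieces of $x$.

To bound $\tau$ in Lemma~\ref{lem:ref}, we describe a decoder that knows $y$, $c$ and the sketch, and that may \emph{guess}, meaning that it branches over several options. We show that $x$ is the output of some branch, and we count the branches. Each use of Lemma~\ref{lem:solve} or Lemma~\ref{lem:fp}, and each choice of $\mu$ in \eqref{eq:inc}, is a guess among $O(1)$ options. The two decoders share the following stage.

\begin{lemma}\label{lem:finish}
Suppose the decoder knows the contents in $x$ of a set of \emph{settled} pieces, that every touched unsettled piece is safe, and that it knows $j_s$ whenever step $s$ touches an unsettled piece. Call a step \emph{free} if it changes no settled piece and no margin. Then with $O(1)$ branches the decoder learns the margins in $x$ of the touched unsettled pieces, which steps are free, and, for each free step, a run of at most $m+1$ leaves containing those that it changes. In unsettled pieces, the other steps change only leaves $0,1,h,h+1$.
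\end{lemma}
\begin{proof}
The last sentence follows from Lemma~\ref{lem:steps}. The contributions of settled pieces to $S_0$ and to the fingerprint are known for both $x$ and $y$, and untouched pieces contribute equally to both. The rest of $S_0(x)-S_0(y)$ is a sum over the steps. Guess which steps are free and which piece each of them changes. The contribution of any other step takes one of $O(1)$ values, so we guess it.

A free step is of kind (a). If it is confined to leaves $i$ and $i+1$, it contributes $\mu\Gamma(\beta)+(1-\mu)\Gamma(\alpha_0\beta)$ with $\beta=\alpha_0^{\lfloor i/m\rfloor}$. If all steps are free, then $x$ and $y$ have the same fingerprint of margins. Otherwise there are fewer than $k$ unknown arguments. So \eqref{eq:carry} holds, and we learn the fingerprint and each $\beta$. The latter determines $\lfloor i/m\rfloor<q_0$. Finally, guess the at most $2k$ margins of unsettled pieces that change, and recover them by Lemma~\ref{lem:fp}.
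\end{proof}

We can now prove the first theorem. The fingerprint at each level covers the nodes that have many pieces of high score. A node that is not covered has few covered children, so an error in one of those children can be located by guessing.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Fact~\ref{fact:upper}. For the lower bound, let
\[
T=\bigl\lceil(\log n)^{\eta/(8k^2)}\bigr\rceil,\qquad m=T^{5k},\qquad J=\lceil8k^2/\eta\rceil+2,\qquad\theta_i=2(J-i)kb.
\]
For $i=1,\dots,J-1$ in turn, choose $\K_i$ of size $\log^{O(1)}n$ and large enough to hold fingerprints of strings of length at most $gq_1\cdots q_{i-1}$. Call a node of level $i$ \emph{active} if at least $T^{i-1}$ of its pieces have score greater than $\theta_i$. The sketch consists of $S_0(x),\dots,S_J(x)$, where for $1\le i<J$ the vector $S_i(x)$ carries the fingerprint of the contents of the active level-$i$ nodes of $x$. By \eqref{eq:size}, it takes $Q=O((n/(m\lambda))^k)$ values.

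The decoder processes levels $J,J-1,\dots,1$. After level $i$, the following will hold.
\begin{enumerate}
\item[(1)] At most $2k$ disjoint touched nodes, all of level at least $i$, have been declared settled, along with everything inside them. Their contents in $x$ are known.
\item[(2)] Every touched unsettled node of level $i$ is inactive in $x$.
\item[(3)] If step $s$ touches an unsettled piece, the level-$i$ node containing piece $j_s$ is known.
\end{enumerate}
At level $J$ we settle nothing. Lemma~\ref{lem:solve} and \eqref{eq:inc} give (3). Lemma~\ref{lem:score}(ii) gives (2), since $\theta_J=0$ and $T^{J-1}>5\log n$.

Let $i<J$, and assume (1)--(3) for level $i+1$. The contributions of settled nodes to $S_i$ and to its fingerprint are known for both $x$ and $y$. If step $s$ touches exactly one settled piece, then $j_s$ is at the boundary of one of the nodes in (1). We guess $j_s$ and the contribution of this step among $O(1)$ options. A step touching no settled piece contributes an increment \eqref{eq:inc}, and by (3) its argument determines the level-$i$ node containing $j_s$.

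Call level $i$ \emph{expensive} if some unsettled node $v$ of level $i$ is active in $x$ or in $y$, and has different contents in the two. Guess whether this is so. If it is not, the unsettled nodes contribute equally to the fingerprints of $x$ and $y$, so the fingerprint of $x$ is known.

If it is, the parent of $v$ is touched and unsettled. It is therefore inactive in $x$ by (2), and it is one of at most $2k$ known nodes by (3). The node $v$ has at least $T^{i-1}$ pieces whose scores in $y$ exceed $\theta_i-kb$. Any such piece has score greater than $\theta_i-2kb=\theta_{i+1}$ in $x$, and the parent has fewer than $T^i$ pieces of that score. So $y$ shows fewer than $T$ candidates for $v$ under each possible parent. Guess $v$ and a step $s$ touching it, among $O(T)$ options. Piece $j_s$ lies in $v$ or in the preceding node, so after one more guess there are fewer than $k$ unknown arguments.

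In both cases \eqref{eq:carry} holds. This gives (3) for level $i$, together with the fingerprint. Guess which touched unsettled nodes of level $i$ are active in $x$, recover their contents by Lemma~\ref{lem:fp}, and declare them settled. Now (1) and (2) hold as well.

We claim that at most $4k$ levels are expensive. If the node $v$ above is active in $x$, then a changed piece becomes settled. This can happen at no more than $2k$ levels. Otherwise $v$ is active in $y$ but not in $x$, so it contains a piece $j$ with
\begin{equation}\label{eq:drop}
\sigma_j(x_j)\le\theta_i<\sigma_j(y_j).
\end{equation}
The thresholds are $2kb$ apart, so each of the at most $2k$ changed pieces satisfies \eqref{eq:drop} for at most one $i$. This proves the claim.

After level $1$, every touched unsettled piece has score at most $\theta_1=O(1)$ in $x$, and so is safe. Apply Lemma~\ref{lem:finish}. It remains to follow the inner leaves of these pieces through the $k$ steps, after which $x$ is known. A free step has $O(m\lambda)$ options: $O(m)$ for the pair of leaves, $O(\lambda)$ for the insertion, and $O(1)$ for the new cut. A step has only $O(\lambda^b)$ options if it is not free, or if it changes a leaf that is critical for some touched unsettled piece of $y$.

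If some level is expensive, then at least one step has only $O(\lambda^b)$ options. Indeed, either a changed piece is eventually settled, and then some step is not free, or an unsettled piece satisfies \eqref{eq:drop}, and then Lemma~\ref{lem:score}(iii) applies. Since $T^{4k}\lambda^b\le m$ for large $n$, the total number of branches is
\[
\tau=O\bigl((m\lambda)^k+T^{4k}\lambda^b(m\lambda)^{k-1}\bigr)=O\bigl((m\lambda)^k\bigr).
\]
Thus $\tau Q=O(n^k)$, and $\tau=O(\lambda^k\log^{5\eta/8}n)\le\log^\eta n$. Lemma~\ref{lem:ref} completes the proof.
\end{proof}

For the second theorem we cannot afford a guess among $T$ options. Instead, we use the scarcity of pieces of positive score to give them shorter names, and we store their fingerprint in the space this frees. A step that switched abruptly between two naming schemes would contribute two unrelated unknowns, so we switch one digit at a time.

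\begin{proof}[Proof of Theorem~\ref{thm:const}]
Take $J=6$ and $m=1$. Choose $\rho=\Theta(\log\log n)$ so that $p^\rho$ exceeds both $5\log n$ and the number of fingerprints of strings of length at most $g$. Let $R=2\rho$, let $\K_1,\dots,\K_4$ have size $p^\rho$, and let $\K_5$ have size $p^R$. Identify these fields linearly with $\F_p^\rho$ and $\F_p^R$. Choose $\lambda$ large enough that $\eps\lambda/2\ge R+2kb$.

\emph{Formats.} Call the nodes of level $3$ \emph{cells} and the nodes of level $5$ \emph{rows}. Let $e_j=j\bmod q_1q_2$ be the position of piece $j$ in its cell. It is a \emph{core} piece if $q_1\le e_j<q_1q_2-q_1$. A core piece is \emph{deep} if its score exceeds $R+kb$. The \emph{depth} of a cell is the largest score of a core piece in it, truncated at $R$ (and $0$ if there is no core piece). The \emph{format} of piece $j$ is
\[
\phi(j)=\min\{\text{depth of its cell},\ e_j,\ q_1q_2-1-e_j\}.
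\]
Depths and formats depend on the string. If a step touches a core piece, then both pieces that it touches lie in one cell, and their formats equal its depth, because $q_1-1\ge R$.

\emph{Names.} The cell of piece $j$ is identified within its window by the two vectors
\[
A=\nu_5(j)\in\F_p^R,\qquad B=(\nu_3(j),\nu_4(j))\in\F_p^R,
\]
where $A$ identifies the row. Order the rows of a window by the integer whose base-$p$ digits are $A_1,\dots,A_R$, least significant first. A row is \emph{flagged} if it contains a piece of positive score. The \emph{rank} of a row is the number of earlier rows of its window that are flagged \emph{in $x$}. We use these same ranks for all of $z^0,\dots,z^k$. Let $r_1,\dots,r_R$ be the base-$p$ digits of the rank, least significant first. By Lemma~\ref{lem:score}(ii), the last $\rho$ of them are zero. For $0\le\phi\le R$, give the cell the names
\[
A^\phi=(B_1,\dots,B_\phi,A_{\phi+1},\dots,A_R),\qquad B^\phi=(r_1,\dots,r_\phi,B_{\phi+1},\dots,B_R).
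\]

\emph{The sketch.} Define $S'_5$ in the same way as $S_5$, with $A^{\phi(j)}$ in place of $\nu_5(j)$. Define $S'_3$ and $S'_4$ in the same way as $S_3$ and $S_4$, using the first and second halves of $B^{\phi(j)}$. Let $\alpha_*$ be a primitive element of the smallest field of characteristic $p$ with more than $R+1$ elements, and put $S_*(z)=\sum_j|z_j|\,\Gamma(\alpha_*^{\phi(j)})$. The sketch of $x$ consists of
\[
S_0,\ S_1,\ S_2,\ S'_3,\ S'_4,\ S'_5,\ S_6,\ S_*,
\]
together with the fingerprint of the inner leaves of all regular pieces. Here $S_2$ carries the fingerprint of the pieces that are not core, and $S'_4$ carries the fingerprint of the deep pieces. By \eqref{eq:size} and Lemma~\ref{lem:fp}, the number of sketches is
\[
Q=O\bigl((n/\lambda)^kR^k\bigr)\cdot\lambda^{O(1)}=n^k(\log\log n)^{O(1)}.
\]

\emph{The effect of a step.} Let $\phi_s$ be the format of piece $j_s$ in $z^{s-1}$. If step $s$ touches two cells, then both touched pieces have format $0$ and no depth changes. The step then changes $S'_3$, $S'_4$ and $S'_5$ as in \eqref{eq:inc}, and it changes $S_*$ by $\Gamma(1)$.

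Suppose instead that the step touches one cell. Let $\mu_\phi$ be the change modulo $p$ in the total length of the pieces of format $\phi$ in that cell, so that $\sum_\phi\mu_\phi=1$. We claim that $\mu_\phi=0$ unless $|\phi-\phi_s|\le b$. If the depth does not change, only the two touched pieces matter, and their formats differ by at most $1$. If it does change, a core piece is touched, so the old depth is $\phi_s$ and the new depth is within $b$ of it. The touched pieces, and all pieces whose formats change, then have old and new formats between these two depths. This proves the claim.

For $|\phi-\phi_s|\le b$, the differences $A^\phi-A^{\phi_s}$ and $B^\phi-B^{\phi_s}$ are supported on coordinates within $b$ of $\phi_s$. So in both cases, once $\phi_s$ is known, the step changes each of $S'_3,S'_4,S'_5$ by one of $O(1)$ increments, evaluated at the corresponding name of piece $j_s$ in format $\phi_s$. It also changes $S_*$ by one of $O(1)$ fixed increments, evaluated at $\alpha_*^{\phi_s-b}$.

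\emph{Decoding.} Each of the following stages has $O(1)$ branches.
\begin{enumerate}
\item From $S_*$, $S_6$ and $S_1$, find every $\phi_s$, $\nu_6(j_s)$ and $\nu_1(j_s)$ by Lemma~\ref{lem:solve}.

\item If all touched pieces are core, the fingerprint carried by $S_2$ is that of $y$. Otherwise, guess a step $s$ that touches a piece which is not core, and guess $\nu_2(j_s)\in\{1,\alpha_2^{-1},\alpha_2^{-2}\}$. Either way \eqref{eq:carry} holds, and $S_2$ yields every $\nu_2(j_s)$ and the fingerprint.

\item The checksum $S'_5$ does not involve ranks. From it, find the name $A^{\phi_s}$ of piece $j_s$ for every $s$.

\item A row that is flagged in exactly one of $x$ and $y$ is touched by some step $s$, and all its scores are at most $kb$ throughout. Then $\phi_s\le kb$, since either $j_s$ lies in this row or $\phi_s=0$. So $A^{\phi_s}$ and $\nu_6(j_s)$ leave $O(1)$ possibilities for the row. Guess all such rows. This determines the flagged rows of $x$, hence all ranks, and hence $S'_3(y)$ and $S'_4(y)$.

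\item From $S'_3$, find the first half of every $B^{\phi_s}$. If no touched piece is deep in $x$ or in $y$, the fingerprint carried by $S'_4$ is that of $y$. Otherwise, guess a step $s$ that touches such a piece. Its cell has depth $R$ throughout, so $\phi_s=R$, and the second half of $B^{\phi_s}$ is known to be zero. Again \eqref{eq:carry} holds, and $S'_4$ yields the second half of every $B^{\phi_s}$ and the fingerprint.

\item For each $s$, read $B$ from $A^{\phi_s}$ and $B^{\phi_s}$. These also give the last $R-\phi_s$ digits of $A$, and the rank modulo $p^{\phi_s}$. If $\phi_s\le kb$, guess the other digits of $A$. If $\phi_s>kb$, the row is flagged in $x$. The flagged rows of its window with the given last digits have consecutive ranks, and there are at most $p^{\phi_s}$ of them. So the rank modulo $p^{\phi_s}$ identifies the row. We now know every $j_s$.

\item Guess which touched pieces are deep in $x$. Recover these, and the touched pieces that are not core, by Lemma~\ref{lem:fp}, and declare them settled. Every other touched piece has score at most $R+kb$ in $x$, and so is safe. Apply Lemma~\ref{lem:finish}. Since $m=1$, we can then guess the at most $2k$ inner leaves of unsettled pieces that change, and recover them from their fingerprint. This determines $x$.
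\end{enumerate}
Thus $\tau=O(1)$, and Lemma~\ref{lem:ref} proves the theorem with $t_0=\tau$.
\end{proof}

\end{document}
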